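\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Robust Regression of General ReLUs Requires Distant Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far from the data a learner must query in order to agnostically learn a ReLU of bias $p$ under the $d$-dimensional Gaussian. Diakonikolas, Kane and Ma showed that about $d+1/p$ unrestricted queries suffice, while about $d/p$ are needed if the queries come from a pool of polynomial size. With clean labels, this gap disappears once pool points may be moved by any positive distance. We prove that a small amount of label noise restores it. If every query lies within distance $\rho\ge1$ of the pool, then
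\[
\tilde\Omega\Big(d+\min\Big\{\frac{d}{p\rho^2},\ \frac{d}{\rho^4}\Big(d+\frac1p\Big)\Big\}\Big)
\]
queries are necessary, even for a polylogarithmic approximation factor. In particular, the rate $d+1/p$ requires radius $\tilde\Omega(\min\{p^{-1/2},d^{1/4}\})$. For radii above a polylogarithmic threshold, we also give an efficient learner with a polylogarithmic approximation factor. It matches the lower bound up to logarithms whenever $p\ge d^{-1/2}$ or $\rho\le d^{1/6}$.
\end{abstract}

\section{Introduction}

A ReLU is a function $\sigma(W\cdot x-t)$, where $\sigma(z)=\max\{z,0\}$. In agnostic ReLU regression the labels are arbitrary, and the goal is to compete with $\opt$, the squared loss of the best ReLU. Under Gaussian marginals, error $O(\opt)+\eps$ can be reached in polynomial time from random examples for every threshold \cite{GV25,ZWDD25}. The number of labels is governed by the \emph{bias} $p$, the probability that the target is positive. A passive learner needs about $d/p$ of them.

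Diakonikolas, Kane and Ma \cite{DKM26}, building on their work on halfspaces \cite{DKM24}, studied two interactive models. A learner that may query any point of $\R^d$ needs only $\tilde O(d+1/p)$ labels. A learner confined to a pool of $m$ random points needs $\tilde\Omega(d/(p\log m))$. The initialization step of their algorithm queries points at distance $\tilde\Theta(\sqrt d)$ from the examples it has drawn, which is comparable to the distance between unrelated examples.

Labelers may be unable to answer queries that resemble no real example. For this reason Awasthi, Feldman and Kanade \cite{AFK13} introduced \emph{local} queries, which must stay close to the sample. Their results and those of \cite{BDS20} concern computational learnability on the Boolean cube. Sharma \cite{Sha26} shows that very large pools can replace queries for noiseless halfspaces.

For noiseless ReLUs, locality costs nothing. As observed in \cite{DKM26}, it suffices to find one positive example and make $d$ queries next to it. Their pool lower bound uses noiseless labels, so it says nothing about any positive radius. This leaves the following question.
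\begin{quote}
\emph{Can the query complexity $\tilde O(d+1/p)$ be achieved in the agnostic setting by small perturbations of the data? If not, what does a given radius buy?}
\end{quote}

\paragraph{Our Results}
Our main result answers the first question negatively (see Theorem~\ref{th:lb} for the formal statement).

\begin{theorem}[Local Query Lower Bound, Informal]\label{th:lb-inf}
Suppose that all queries lie within distance $\rho\ge1$ of a pool of $m$ Gaussian points. Then learning a ReLU of bias $\Theta(p)$ to error $O(\opt)+\eps$, with $\eps=\tilde\Theta(p)$, requires
\[
\tilde\Omega\Big(d+\frac1p+\min\Big\{\frac{d}{p\rho^2\log m},\ \frac{d}{\rho^4}\Big(d+\frac1p\Big)\Big\}\Big)
\]
queries. The same holds for every polylogarithmic approximation factor.
\end{theorem}

At $\rho=1$ this is the pool bound of \cite{DKM26}, so under noise, perturbations of constant length do not help. To our knowledge, the only lower bound previously available at a positive radius was the $\tilde\Omega(d+1/p^{1-o(1)})$ bound of \cite{DKM26} for unrestricted queries. Our second result shows that both terms in the minimum have the right exponents (see Theorem~\ref{th:ub}).

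\begin{theorem}[Algorithmic Result, Informal]\label{th:ub-inf}
For every radius $\rho$ between a polylogarithmic threshold and $\sqrt d$, an efficient learner achieves a polylogarithmic approximation factor with
\[
\tilde O\Big(d+\min\Big\{\frac{d}{p\rho^2},\ \Big(\frac{d}{\rho^4}+\frac{\sqrt d}{\rho}\Big)\Big(d+\frac1p\Big)\Big\}\Big)
\]
queries of radius $\rho$. Its error is $O(\opt)+\eps$ if $\opt$ is below the second moment of the target by a polylogarithmic factor.
\end{theorem}

Take a sufficiently large polynomial pool, and a radius in this range with $\rho\le d^{1/6}$. Up to logarithms, the query complexity of polylogarithmic approximation is then
\[
d+\frac{d}{p\rho^2}\ \text{ if }\ \frac1p\le\frac d{\rho^2},
\qquad
\frac{d^2}{\rho^4}\ \text{ if }\ \frac d{\rho^2}\le\frac1p\le d,
\qquad
\frac{d}{p\rho^4}\ \text{ if }\ \frac1p\ge d .
\]
For $p\ge d^{-1/2}$ the bounds match on the whole range of radii, and the complexity is $\tilde\Theta(d+d/(p\rho^2))$.

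Two points remain open. The bounds can differ when both $p<d^{-1/2}$ and $\rho>d^{1/6}$. Also, our learner attains a constant factor only under the stated noise condition. The hard instances satisfy that condition, and the lower bound applies to all constant-factor learners.

\paragraph{Preliminaries and Notation}
We write $\psi$ and $\Phi$ for the density and upper tail of $N(0,1)$. Norms of functions are taken under $N(0,I)$, matrix norms are operator norms, and $T_aF(x)=\E_{g\sim N(0,I)}F(ax+\sqrt{1-a^2}g)$.

\begin{definition}[Agnostic ReLU Regression with $\rho$-Local Queries]
A labeling function assigns a real random variable $y(x)$ to each $x\in\R^d$. Let $\err(h)=\E_{x\sim N(0,I)}(h(x)-y(x))^2/2$. Given $p\le1/2$ and $R\ge1$, let $\opt$ be the least error of a function $r\sigma(w\cdot x-t)$ with $\norm w=1$, $0\le r\le R$ and bias $\Phi(t)\in[p,1/2]$. After $y$ is fixed, the learner receives an independent pool $x_1,\dots,x_m\sim N(0,I)$. It may adaptively query points $x_j+\delta$ with $\norm\delta\le\rho$, and each query returns a fresh draw of the label. We call $x_j$ the \emph{anchor} and $\delta$ the \emph{displacement} of the query.
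\end{definition}

Throughout, $n=d/\rho^2$. Each argument has a large parameter $L$. We write $o(1)$ for a quantity that tends to zero as $L\to\infty$, uniformly in the other parameters. A quantity is \emph{negligible} if it is $e^{-\Omega(L^2)}$. We do not optimize powers of $L$.

\paragraph{Organization}
Section~\ref{sec:warm} reduces learning to sampling from a shifted Gaussian and gives a first way to do so. Section~\ref{sec:alg} gives a second way, which completes the algorithm. Section~\ref{sec:lb} presents the lower bound and can be read on its own. Full proofs appear in the appendix.

\section{Warm-up: Learning from a Shifted Gaussian}\label{sec:warm}

In this section and the next, $\eps\in(0,1)$ and $L=C\log(dR^2/(p\eps))$ for a large constant $C$. We put $\kappa=L^{-40}$ and assume $\kappa^{-3}\le\rho\le\sqrt d$. Let $h^*=r\sigma(w\cdot x-t)$ be optimal, and set
\[
H=\{x:w\cdot x>t\},\qquad p_*=\Phi(t),\qquad \mu=\psi(t)/\Phi(t).
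\]
Thus $t\le\sqrt L$, and $\mu w$ is the Gaussian mean of $H$. In the lemmas of these two sections we assume that
\begin{equation}\label{eq:promise}
r>0,\qquad \opt\le\kappa^3\norm{h^*}_2^2,\qquad\text{and a number }\tau\in[\kappa r,2\kappa r]\text{ is given.}
\end{equation}
Following \cite{DKM26}, we first threshold the labels. Let $b(x)=\Ind\{y(x)>\tau\}$, $f(x)=\Pr[b(x)=1]$ and $\bar p=\E f$.

\begin{lemma}\label{lm:threshold}
We have $\norm{f-\Ind_H}_1=O(\kappa\sqrt L\,p_*)$. Moreover, every $F:\R^d\to[0,1]$ with $\norm{F-\Ind_H}_1=O(\kappa\sqrt L\,p_*)$ satisfies $\norm{\E[xF(x)]/\bar p-\mu w}=O(\kappa L)$.
\end{lemma}

We would like to push fresh pool points to the boundary of $H$. It is not enough for the push to correlate with $w$, because the adversary can corrupt any set of small measure. The pushed points must also look Gaussian.

\begin{definition}[Shifter]
For $|\lambda|\le7$, a \emph{$\lambda$-shifter} is a random affine map $g\mapsto Mg+a$ with $\norm M\le1$ such that, for an independent $g\sim N(0,I)$:
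\begin{enumerate}
\item[(S1)] the law of $Mg+a$ is within total variation distance $O(\kappa L)$ of $N(\lambda\mu w,I)$;
\item[(S2)] $\E\norm{M^\top w-w}^2=O(\kappa)$;
\item[(S3)] $\norm{Mg+a-g}\le\rho$, except with negligible probability.
\end{enumerate}
\end{definition}

The law in (S1) includes the randomness of $(M,a)$. The simplest shifter adds an average of positive examples.

\begin{lemma}[Shifting by Averages]\label{lm:avg}
A $\lambda$-shifter can be drawn with $L^{O(1)}n/p$ queries to pool points in expectation.
\end{lemma}

Under the shifted Gaussian, the labels are reliable outside $H$ and in a thin slab inside it. Deeper in $H$ they can be arbitrary. We therefore look for the shortest vector that is an average of many positive examples. This is a nearest-point problem for a reduced convex hull, as in \cite{BB00}.

\begin{lemma}[Initialization]\label{lm:init}
Given one draw of a $\lambda$-shifter with $t-\lambda\mu\in[4,5]$, an efficient algorithm makes $L^{O(1)}d$ local queries and, with probability at least $0.98$, outputs a unit vector $\hat w$ with $\norm{\hat w-w}\le L^{-2}$.
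\end{lemma}

From such a direction we can locate a region on which $h^*$ is affine, and least squares completes the task.

\begin{lemma}[Refinement]\label{lm:refine}
Given such a $\hat w$ and a number $\hat t$ with $\hat t-t\in[L^{-1/2},2L^{-1/2}]$, an efficient algorithm makes $L^{O(1)}d$ local queries and, with probability at least $0.98$, outputs a ReLU with error $O(\opt)+\eps$ and coefficient vector of norm at most $RL$.
\end{lemma}

We will guess $\tau,\lambda,\hat t$ and select among the results. The next lemma uses the pairwise reweighting of \cite{DKM26} and does not need \eqref{eq:promise}.

\begin{lemma}[Hypothesis Selection]\label{lm:select}
Given $L^{O(1)}$ ReLUs $h_i$ with coefficient vectors of norm at most $RL$, an efficient algorithm makes $L^{O(1)}$ local queries and, with probability $1-o(1)$, selects one with error $O(\min_i\err(h_i)+\eps)$.
\end{lemma}

\section{Agnostically Learning a ReLU from Fewer Positive Examples}\label{sec:alg}

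The previous section uses about $n$ positive examples and ignores their surroundings. Exploring around each one reduces the number needed by a factor of up to $\rho^2$.

\begin{theorem}\label{th:ub}
There is an absolute constant $C$ such that the following holds for $L=C\log(dR^2/(p\eps))$ and $L^C\le\rho\le\sqrt d$. An algorithm makes at most
\[
q=L^C\Big(d+\min\Big\{\frac{d}{p\rho^2},\ \Big(\frac{d}{\rho^4}+\frac{\sqrt d}{\rho}\Big)\Big(d+\frac1p\Big)\Big\}\Big)
\]
$\rho$-local queries, uses at most $q$ pool points, and runs in time $\poly(q)$. With probability at least $0.9$ its output satisfies $\err(\hat h)\le L^C\opt+\eps$. If $\opt\le\norm{h^*}_2^2/L^C$, the guarantee improves to $\err(\hat h)\le O(\opt)+\eps$.
\end{theorem}

With $d$ queries around a positive example we can estimate the gradient of a smoothed label function, as in \cite{DKKTZ24}. The estimate has mean close to $\mu w$ and norm about $\sqrt n$, whereas the example itself has norm about $\sqrt d$.

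The difficulty is that the adversary controls the errors of these estimates. If the errors lie in a small hidden subspace, then adding an average of gradients to a pool point inflates its norm in that subspace. The adversary can corrupt all such points. We avoid this with an update whose effect on the \emph{density} is linear in the estimate, so that the errors cancel in expectation. Linear tilts also underlie localization schemes \cite{CE22}, and unbiased estimates are used to sample Gaussian tilts in \cite{CCDR26}. Here we need in addition an affine map that moves its input very little.

\begin{lemma}[From Unbiased Estimates to a Gaussian]\label{lm:gauss}
Let $G$ be a random vector with mean $u$ and $0<\norm G\le K/L$, where $K\le d$ is an integer. Let $S=\E[GG^\top/\norm G^2]$. Start from $x\sim N(0,I)$ and repeat the following step $K$ times. Draw a fresh $G$, put $v=G/\norm G$, and replace the coordinate $v\cdot x$ by a draw from the density
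\[
\big(1+[\norm Gz/K]\big)\psi(z),
\]
where $[\cdot]$ clips to $[-1,1]$. Up to a negligible term, the total variation distance between the final $x$ and $N(u,I)$ is $O\big((1+\norm u^2)(K\norm S+1/K)\big)$.
\end{lemma}

The procedure moves its input by about $\sqrt K$, so we can afford $K\approx\rho^2$ steps. Each step needs a vector of norm below $K$, which is an average of about $n/K^2$ gradients. For $K\approx\min\{\rho^2,\sqrt n\}$ this uses about $d/\rho^4+\sqrt n$ positive examples. To make $S$ small, we first locate the directions in which the gradient has large variance. In those directions we use the example in place of the gradient.

\begin{lemma}[Shifting by Gradients]\label{lm:grad}
If $n\ge\kappa^{-10}$, a $\lambda$-shifter can be drawn with $L^{O(1)}(d/\rho^4+\sqrt n)(d+1/p)$ local queries in expectation.
\end{lemma}

\section{Query Lower Bound and the Necessity of Distant Queries}\label{sec:lb}

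In this section $L$ is a free parameter that controls the noise level.

\begin{theorem}[Local Query Lower Bound]\label{th:lb}
There is an absolute constant $p_0>0$ such that the following holds. Let $p\le p_0$, $L\ge\log(d/p)$, $1\le\rho\le\sqrt d/L^6$ and $2\le m\le\exp(d/L^{12})$. Consider any learner that receives a pool of $m$ points and makes
\[
q\le L^{-13}\Big(d+\frac1p+\min\Big\{\frac{d}{p\rho^2\log m},\ \frac{d}{\rho^4}\Big(d+\frac1p\Big)\Big\}\Big)
\]
$\rho$-local queries. There are a ReLU $h^*$, with weight norm at most $2$ and bias in $[p,4p]$, and a labeling function with $\err(h^*)\le\norm{h^*}_2^2/L$, such that with probability at least $0.9$ the output satisfies $\norm{\hat h-h^*}_2\ge\norm{h^*}_2/10$.
\end{theorem}

The output then has error $\Omega(\norm{h^*}_2^2)$, and $\norm{h^*}_2^2=\Omega(p/\log(1/p))$. So the theorem rules out error $cL\cdot\opt+cp/\log(1/p)$ for a small constant $c$. Theorem~\ref{th:lb-inf} is the case of polylogarithmic $L$. The learner may be improper and computationally unbounded.

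The intuition is as follows. A learner with $B$ bits of information about the hidden direction $w$ can change $w\cdot x$ by only about $\rho\sqrt{B/d}$. Until $B\approx n$, each new positive example therefore costs $1/p$ queries. A positive example carries about one bit, which gives the term $n/p$. Under independent noise, a query next to it carries about $1/n$ bits, which gives the term $n^2=d^2/\rho^4$. But independent noise can be averaged away. To obtain the term $d/(p\rho^4)$, we add persistent noise that limits the entire ball around an example to about $\rho^2$ bits, however often it is queried.

\paragraph{The Hard Instance}
Let $\Phi(t)=2p$, $s=L^{-2}$, $w\sim N(0,I/d)$ and $h_w(x)=\sigma(w\cdot x-t)$. Note that $t^2\le2L$. Independently of $w$, let $\phi$ be a centered Gaussian field on $\R^d$ with covariance
\[
\cK(x,x')=\frac{8s^2}{\pi^2}\sum_{j\ge1\text{ odd}}\frac1{j^2}\exp\Big(-\frac{j^2\norm{x-x'}^2}{2L^2\rho^2}\Big).
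\]
It has variance $s^2$, and it has a continuous version because $s^2-\cK(x,x')=O(\norm{x-x'})$. The pair $(w,\phi)$ defines the labeling function
\[
y(x)=\sigma\big(w\cdot x-t+\phi(x)+\zeta\big),
\]
where $\zeta\sim N(0,s^2)$ is drawn afresh for each query. Let $\cW=\{w:|\norm w-1|\le L^{-2}\}$.

\begin{lemma}\label{lm:instance}
\emph{(i)} With probability $1-o(1)$ over $(w,\phi)$, we have $w\in\cW$, the bias of $h_w$ lies in $[p,4p]$, and $\err(h_w)\le\norm{h_w}_2^2/L$.

\emph{(ii)} Every hypothesis $h$ determines a vector $v(h)$ of norm at most one such that $|w\cdot v(h)|\ge1/2$ whenever $w\in\cW$ and $\norm{h-h_w}_2<\norm{h_w}_2/10$.
\end{lemma}

A single Gaussian kernel contains a random linear function, but only multiplied by a decaying radial factor. We combine many scales so that these factors add up to a constant on a ball of radius $\rho$, with negligible error. On each ball, the field then contains a random slope that cannot be separated from $w$.

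\begin{lemma}[A Hidden Slope in Every Ball]\label{lm:slope}
Let $\beta=4/(\pi^2L^6\rho^2)$. There is a centered Gaussian process $\phi^\circ$ on the ball of radius $\rho$ with the following property. Fix $w$ and a pool with pairwise distances at least $\sqrt d$. Replace $\phi$ by the \emph{ideal field}
\[
\phi'(x_j+\delta)=\sqrt\beta\,\xi_j\cdot\delta+\phi_j^\circ(\delta),
\]
where the $\xi_j\sim N(0,I)$ and the copies $\phi_j^\circ$ of $\phi^\circ$ are all independent. This changes the law of the answers to any $q\le e^L$ adaptive local queries by $o(1)$ in total variation. The variance of $\phi'$ is at most $2s^2$ everywhere.
\end{lemma}

Under the ideal field, the labels around $x_j$ depend on $w$ only through $w\cdot x_j$ and $w+\sqrt\beta\xi_j$. These are linear measurements, whose value the next lemma bounds. Such trade-offs between information and correlation are familiar from ridge bandits \cite{RHJR24}. We need a version with an exponential tail.

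\begin{lemma}[Adaptive Measurements]\label{lm:measure}
Let $w\sim N(0,I/d)$. A randomized procedure makes a bounded number of adaptive measurements $a\cdot w+\varsigma z$, each with a fresh $z\sim N(0,1)$. Such a measurement costs $\min\{1,\norm a^2/(d\varsigma^2)\}$, so an exact one costs $1$. If the total cost is always at most $B$ and the procedure outputs a vector $v$ with $\norm v\le1$, then for every $\Lambda>0$,
\[
\Pr\big[|w\cdot v|>4\sqrt{(B+\Lambda)/d}\big]\le3e^{-\Lambda}.
\]
\end{lemma}

\paragraph{The Censored Run}
Let $k=\lfloor L^2pq\rfloor$. The main case of the theorem is
\begin{equation}\label{eq:budget}
k\log m\le n/L^{10}\qquad\text{and}\qquad\min\{k\rho^2,\ q/n\}\le n/L^{10}.
\end{equation}
Call a pool point \emph{hot} if $w\cdot x_j>t-2/L$, and \emph{cold} otherwise. In the \emph{censored run}, queries at cold anchors receive the answer $0$, and queries at hot anchors are answered using the ideal field. The run aborts as soon as it touches $k+1$ distinct hot anchors.

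The first lemma below extends the counting argument of \cite{DKM24,DKM26} to learners that also hold noisy copies of $w$. The second shows that no displacement turns a cold anchor into a positive example, so the censoring goes unnoticed.

\begin{lemma}[Few Hot Anchors]\label{lm:few}
Under \eqref{eq:budget}, the censored run aborts with probability $o(1)$.
\end{lemma}

\begin{lemma}[No Useful Displacement]\label{lm:blind}
Under \eqref{eq:budget}, with probability $1-o(1)$ the censored run does not abort, every displacement satisfies $|w\cdot\delta|\le1/L$, and the output satisfies $|w\cdot v(\hat h)|\le1/L$.
\end{lemma}

\appendix
\section*{Appendix}
\paragraph{Structure of Appendix}
Appendix~\ref{app:facts} lists the standard facts we use. Appendices~\ref{app:warm}, \ref{app:alg} and~\ref{app:lb} contain the proofs for Sections~\ref{sec:warm}, \ref{sec:alg} and~\ref{sec:lb}.

\section{Preliminaries and Related Background}\label{app:facts}

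\begin{fact}[Gaussian Tails]\label{f:tail}
The ratio $\psi/\Phi$ is increasing. For $t\ge-1$, a standard normal $z$ conditioned on $z>t$ has mean $\psi(t)/\Phi(t)=t+\Theta(1/(2+t))$ and variance $\Theta((2+t)^{-2})$. For $t\ge0$ we have $\psi(t)/\Phi(t)\le t+1$ and $\Omega(\Phi(t)/(2+t)^2)\le\E\sigma(z-t)^2\le\Phi(t)$. Two jointly standard normals with correlation $\cos\theta$ fall on different sides of $t$ with probability at most $\theta e^{-t^2/2}/\pi$.
\end{fact}

\begin{fact}[\cite{OD14}]\label{f:ou}
The operator $T_a$ multiplies the degree-$j$ Hermite component by $a^j$, and $\norm{T_aF}_2\le\norm F_{1+a^2}$. If $|F|\le1$ and $\norm F_1\le\alpha\le1/2$, then $\norm{\E[xF(x)]}=O(\alpha\sqrt{\log(1/\alpha)})$.
\end{fact}

\begin{fact}[Concentration]\label{f:conc}\leavevmode
\begin{enumerate}
\item[(i)] A $k\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt k+\sqrt{2\Lambda}$, except with probability $2e^{-\Lambda}$ \cite{Ver12}.
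\item[(ii)] For $a>1$, $\Pr[\chi_k^2\ge ak]\le(ae^{1-a})^{k/2}$. For $a<1$ the same bound holds for $\Pr[\chi^2_k\le ak]$.
\item[(iii)] The average of $N$ i.i.d.\ vectors of norm at most $B$ is within $2BL/\sqrt N$ of its mean, except with probability $2e^{-L^2/2}$ \cite{Pin94}.
\item[(iv)] The average of $N$ i.i.d.\ positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $B$ is $\succeq I/2$, except with probability $de^{-N/(8B)}$ \cite{Tro12}.
\end{enumerate}
\end{fact}

\section{Omitted Details from Section~\ref{sec:warm}}\label{app:warm}

Every step of the algorithm uses fresh pool points. Several vectors below satisfy a norm bound except with negligible probability, and we replace them by zero when the bound fails. Their second moments are $e^{O(L)}$, so by Cauchy--Schwarz this changes their means negligibly. It can only decrease their second-moment matrices.

\subsection{Proof of Lemma~\ref{lm:threshold}}
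Outside the slab $t<w\cdot x\le t+3\kappa$, the event $b(x)\ne\Ind_H(x)$ implies $|y-h^*|\ge\kappa r$. This has probability at most $2\opt/(\kappa r)^2\le2\kappa p_*$, by \eqref{eq:promise} and Fact~\ref{f:tail}. The slab has mass at most $3\kappa\psi(t)=O(\kappa\sqrt Lp_*)$. This proves the first claim, and gives $\bar p=p_*(1+O(\kappa\sqrt L))$.

For the second claim, $\E[x\Ind_H]=p_*\mu w$ with $\mu=O(\sqrt L)$, and Fact~\ref{f:ou} gives $\norm{\E[x(F-\Ind_H)]}=O(\kappa Lp_*)$. \qed

\subsection{Proof of Lemma~\ref{lm:avg}}
Query pool points until $k=\lceil n/\kappa\rceil$ of them have $b=1$. These points $X_1,\dots,X_k$ are i.i.d.\ with density $F_1=f/\bar p$ relative to $N(0,I)$. By Lemma~\ref{lm:threshold}, their mean $u$ is within $O(\kappa L)$ of $\mu w$. Set
\[
M=\sqrt{1-\lambda^2/k}\;I,\qquad a=\frac\lambda k\sum_iX_i .
\]
Property (S2) is immediate. Except with negligible probability, $\norm g$ and all $\norm{X_i}$ are at most $2\sqrt d$. Fact~\ref{f:conc}(iii) then bounds the displacement by $O(\sqrt L+L\sqrt{d/k})\le\rho$, which is (S3).

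If each $X_i$ had law $N(u,I)$, with relative density $F_2=e^{u\cdot x-\norm u^2/2}$, then $Mg+a$ would have law $N(\lambda u,I)$. Replace the $X_i$ one at a time. By comparing the two laws of $Mg+\lambda X_i/k$, each replacement costs at most $\norm{T_\eta(F_1-F_2)}_1$ in total variation, for some $0\le\eta\le8/k$.

We have $F_1\le2/p$ and $\norm u^2=O(L)$, so both densities have $(1+1/L)$-norm $O(1)$. By Fact~\ref{f:ou}, $\norm{T_{1/\sqrt L}(F_1-F_2)}_2=O(1)$. The difference has no Hermite components of degree $0$ or $1$. Hence $\norm{T_\eta(F_1-F_2)}_2=O(\eta^2L)$. The total cost is $O(L/k)=O(\kappa L)$, which proves (S1). \qed

\subsection{Proof of Lemma~\ref{lm:init}}
Let $\omega=L^{-5}$, $N_0=\lceil d/\omega^2\rceil$ and $N_1=\lceil4N_0/(\omega\psi(9))\rceil$. For pool points $g_1,\dots,g_{N_1}$, query $b_i=b(Mg_i+a)$. These queries are local by (S3). Let $\nu$ be the shortest vector of the form $\sum_i\alpha_ig_i$ with $\sum_i\alpha_i=1$ and $0\le\alpha_i\le b_i/N_0$. Finding $\nu$ is a convex quadratic program. Output $\hat w=\nu/\norm\nu$.

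Put $w'=M^\top w$, $D=t-w\cdot a$ and $u_0=\lambda\mu$. Then $Mg+a\in H$ if and only if $w'\cdot g>D$. By (S2), $\norm{w'-w}\le L^{-19}$ with probability $1-o(1)$. By the symmetry of $w'\cdot g$ and (S1),
\[
\Pr[|w\cdot a-u_0|>3]\le2\Pr[|w\cdot(Mg+a)-u_0|>3]\le0.01 .
\]
We may therefore assume $D\in[1,8]$.

Call $i$ \emph{bad} if $w'\cdot g_i\le D+\omega$ and $b_i\ne\Ind\{w'\cdot g_i>D\}$. Consider the density of $N(u_0w,I)$ relative to $N(0,I)$, restricted to $\{w\cdot x\le t+\omega\}$. Its squared $2$-norm is $O(1/p_*)$. Indeed, if $u_0\ge0$ it is bounded by $e^{(t+\omega)^2/2}=O(1/p_*)$ and has integral at most one. If $-5\le u_0<0$, its squared norm is at most $e^{25}$. By Cauchy--Schwarz, Lemma~\ref{lm:threshold} and (S1), each index is bad with probability $O(\kappa^{1/2}L^{1/4})=o(\omega^3)$. So with probability $1-o(1)$ at most $\omega^3N_1=O(\omega^2N_0)$ indices are bad.

The slab $D<w'\cdot g\le D+\omega$ has mass at least $\omega\psi(9)$. The samples in it are standard Gaussian orthogonally to $w'$. Hence, with probability $1-o(1)$, there are at least $2N_0$ of them, their average has norm at most $D+O(\omega)$, and their empirical second-moment matrix has norm $O(1)$. Deleting the bad ones removes an $O(\omega^2)$ fraction, which moves the average by $O(\omega)$ by Cauchy--Schwarz. Uniform weights on the remaining samples are feasible, so $\norm\nu\le D+O(\omega)$.

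Conversely, a sample with positive weight and $w'\cdot g_i\le D$ is bad, so such samples have total weight $O(\omega^2)$. All $|w'\cdot g_i|$ are at most $L$, except with negligible probability. Thus $w'\cdot\nu\ge D-O(\omega)$. It follows that $w'\cdot\hat w\ge1-O(\omega)$, and so $\norm{\hat w-w}=O(\sqrt\omega)\le L^{-2}$. \qed

\subsection{Proof of Lemma~\ref{lm:refine}}
Let $H_1=\{\hat w\cdot x\ge\hat t\}$ and $H_2=\{\hat w\cdot x\ge t-L^{-1/2}\}$. By Fact~\ref{f:tail}, both have mass $\Theta(p_*)$. On both, $\hat w\cdot x$ has conditional variance $\Theta((2+t)^{-2})$, and the two conditional means differ by $O(1/(2+t))$. The other coordinates remain standard Gaussian. So every affine function $\Delta$ satisfies
\begin{equation}\label{eq:affine}
\E[\Delta^2\Ind_{H_2}]\le O(1)\,\E[\Delta^2\Ind_{H_1}],\qquad
\norm\Delta_2^2\le O(L^2/p_*)\,\E[\Delta^2\Ind_{H_1}].
\end{equation}

Draw $\lceil dL^2\rceil$ Gaussian points conditioned on $H_1$ by resampling the $\hat w$-coordinate of pool points. The displacements are $O(L)$, except with negligible probability. Query these points, fit an affine function $\hat\ell$ by least squares, and output $\sigma(\hat\ell)$.

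Let $\ell^*=r(w\cdot x-t)$ and $\Delta=\hat\ell-\ell^*$. On $H_1$ we have $h^*=\ell^*$ unless $|(w-\hat w)\cdot x|\ge L^{-1/2}$, an event of negligible probability. Hence $\E[(y-\ell^*)^2\Ind_{H_1}]\le4\opt+r^2e^{-\Omega(L^2)}$.

On the sample, $\Delta$ is the orthogonal projection of $y-\ell^*$ onto the affine functions. The whitened feature vectors have squared norm $O(d)$ except with negligible probability. So by Fact~\ref{f:conc}(iv), the empirical Gram matrix dominates a third of the true one with probability $1-o(1)$. Markov's inequality now gives, with probability at least $0.985$,
\[
\E[\Delta^2\Ind_{H_1}]\le O(\opt)+r^2e^{-\Omega(L^2)} .
\]
By \eqref{eq:promise} and \eqref{eq:affine}, $\norm\Delta_2\le\kappa r$. This bounds the coefficients of $\hat\ell$ by $RL$ in norm. It also shows that $\hat\ell/r$ and $\ell^*/r$ are both within $L^{-1/2}$ of $\hat w\cdot x-t$, outside a set of negligible measure. Apart from that set, both ReLUs vanish outside $H_2$. Therefore
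\[
\norm{\sigma(\hat\ell)-h^*}_2^2\le\E[\Delta^2\Ind_{H_2}]+r^2e^{-\Omega(L^2)}\le O(\opt)+\eps,
\]
and the error bound follows from the triangle inequality. \qed

\subsection{Proof of Lemma~\ref{lm:select}}
Pass to a maximal $\sqrt\eps$-separated sublist, which adds $O(\eps)$ to the guarantee. For each pair let $D=h_i-h_j$, and query $\lceil L\rceil$ points with density $D^2/\norm D_2^2$ relative to $N(0,I)$. Such a point is obtained by resampling two coordinates of a pool point. Since $\norm D_2^2\ge\eps$ and the coefficients are bounded, the displacement is $O(L)$ except with negligible probability. The winner of the pair is the hypothesis that is closer to the label more often, with ties broken arbitrarily. Score each hypothesis by its largest distance to one that beats it, or by zero if none does. Output the hypothesis with the least score.

Let $h_i$ be the best hypothesis and $e^2=\E(y-h_i)^2$. If $\norm D_2\ge4e$, then $(y-h_i)^2/D^2$ has mean at most $1/16$ under the reweighted law. So $h_i$ is strictly closer with probability at least $3/4$. With probability $1-o(1)$ it wins all such pairs, and its score is at most $4e$. An output other than $h_i$ either beats $h_i$ or is beaten by it. In both cases it lies within $4e$ of $h_i$. \qed

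\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lm:gauss}}
We first show that if $e_G:\R\to\R$ has Gaussian mean zero for every $G$, then
\begin{equation}\label{eq:ridge}
\Big\|\E_G e_G(v\cdot\xi)\Big\|_2^2\le\norm S\,\E_G\norm{e_G}_2^2 ,
\end{equation}
where the norm on the left is over $\xi\sim N(0,I)$. Let $\norm\Psi_2=1$, and let $\Psi_j$ be the Hermite coefficient tensors of $\Psi$, normalized so that $\sum_j\norm{\Psi_j}_F^2=1$. The variance of $\E[\Psi\mid v\cdot\xi]$ is
\[
\sum_{j\ge1}\langle\Psi_j,v^{\otimes j}\rangle^2\le\sum_{j\ge1}\norm{\Psi_j(v,\cdot)}_F^2 ,
\]
whose mean over $v$ is at most $\norm S$. By Cauchy--Schwarz, $\E_G\E_\xi[e_G(v\cdot\xi)\Psi(\xi)]\le(\norm S\E_G\norm{e_G}_2^2)^{1/2}$. This proves \eqref{eq:ridge}.

Now apply one step to $x\sim N(u',I)$, where $u'=iu/K$ and $0\le i<K$. We compare the result with $N(u'+u/K,I)$. Put $\eta=\norm G/K\le1/L$ and $c=v\cdot u'$. Clipping matters only for $|z|>L$, so at negligible cost we may use the signed density $(1+\eta z)\psi(z)$. Given $G$, the density of the result relative to $N(u',I)$, at the point $u'+\xi$, is
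\[
\big(1+\eta(v\cdot\xi+c)\big)e^{-c\,v\cdot\xi-c^2/2}=1+\eta\,v\cdot\xi+e_G(v\cdot\xi).
\]
This equation defines $e_G$. It has mean zero and $\norm{e_G}_1\le4$. For $|c|\le1$ we have $\norm{e_G}_2=O(|c|)$, because
\[
e_G(z)=(1+\eta z)(e^{-cz-c^2/2}-1)+\eta c\,e^{-cz-c^2/2}.
\]

Average over $G$. The first two terms give exactly $1+u\cdot\xi/K$. This is within $O(\norm u^2/K^2)$ in $2$-norm of the relative density of $N(u'+u/K,I)$. For the last term, note that $\E c^2\le\norm S\norm u^2$. The draws with $|c|>1$ therefore contribute at most $4\norm S\norm u^2$ in $1$-norm. By \eqref{eq:ridge}, the other draws contribute $O(\norm S\norm u)$.

Later steps do not increase total variation distance, so summing over the $K$ steps proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:grad}}
Set
\[
\theta=\kappa/\sqrt n,\qquad K=\lfloor\min\{\kappa\rho^2,\sqrt n\}\rfloor,\qquad J=\lceil K/\kappa\rceil,\qquad N=\lceil(\kappa\theta K)^{-2}\rceil .
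\]
Then $\kappa^{-4}\le K\le\kappa d$ and $J\le2/\theta$. Let $F=T_{\cos\theta}f$. By Lemma~\ref{lm:threshold} and the last part of Fact~\ref{f:tail},
\[
\norm{F^2-\Ind_H}_1\le2\norm{F-\Ind_H}_1=O(\kappa\sqrt Lp_*).
\]
Hence $u^*=\E[xF^2]/\bar p$ is within $O(\kappa L)$ of $\mu w$.

\paragraph{Two Unbiased Estimates}
To \emph{probe} a pool point $x$, draw $g\sim N(0,I)$ and query $b(x\cos\theta+g\sin\theta)$. The displacement is at most $4\theta\sqrt d\le\rho$, except with negligible probability. Probe fresh pool points until the answer is $1$. The resulting anchor $x$ has relative density $F/\bar p\le2/p$. Probe it $d$ more times, with vectors $g_i$ and answers $b_i$, and put
\[
U=\frac{2\cot\theta}{d}\sum_{i=1}^db_ig_i,\qquad V=b_1x .
\]
One pair $(U,V)$ costs $O(d+1/p)$ queries in expectation. We have $\E[U\mid x]=2\nabla F(x)$ and $\E[V\mid x]=F(x)x$. Stein's lemma gives $\E[2F\nabla F]=\E[xF^2]$, so $\E U=\E V=u^*$. By Fact~\ref{f:conc}(i), $\norm U\le6/\theta$ except with negligible probability.

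\paragraph{Removing Directions of Large Variance}
Let $P$ project onto the span of $J$ independent copies $U_i$ of $U$. Let $\Sigma=\E UU^\top$ and $\alpha=36L^2/(\theta^2J)$. The matrices
\[
(\Sigma+\alpha I)^{-1/2}(U_iU_i^\top+\alpha I)(\Sigma+\alpha I)^{-1/2}
\]
have mean $I$ and norm at most $2J/L^2$. By Fact~\ref{f:conc}(iv), $\frac1J\sum_iU_iU_i^\top+\alpha I\succeq\frac12(\Sigma+\alpha I)$ except with negligible probability. Restricting to the kernel of $P$ gives $\norm{(I-P)\Sigma(I-P)}\le\alpha$. Fix such a $P$.

For a fresh pair, let $G'=(I-P)U+PV$. Its mean is $u^*$. The density bound on $x$ gives $\norm{\E VV^\top}=O(L)$, and $\norm{PV}\le\sqrt J+L$ except with negligible probability. Thus $\norm{G'}\le8/\theta$ and $\norm{\E G'G'^\top}=O(\alpha)$.

\paragraph{Averaging and Padding}
Let $\bar G$ be $\lambda$ times the average of $N$ independent copies of $G'$. By Fact~\ref{f:conc}(iii), $\norm{\bar G}\le B:=L^2\kappa K$ except with negligible probability. Also,
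\[
\norm{\E\bar G\bar G^\top}=O(L+\alpha/N)=O(L^2\kappa^3K).
\]
Let $G=\bar G+2Be$, where $e$ is an independent uniform unit vector. Then $B\le\norm G\le3B\le K/L$, and $\E G$ is negligibly far from $\lambda u^*$. The matrix $S$ of Lemma~\ref{lm:gauss} satisfies
\[
\norm S\le\norm{\E\bar G\bar G^\top}/B^2+4/d=O(\kappa/K).
\]

\paragraph{The Shifter}
Draw the directions $v_1,\dots,v_K$ and the new coordinates $z_1,\dots,z_K$ of Lemma~\ref{lm:gauss}. They do not depend on the input point. So the procedure is an affine map $g\mapsto Mg+a$, with $M=(I-v_Kv_K^\top)\cdots(I-v_1v_1^\top)$. Lemma~\ref{lm:gauss} gives (S1). Since $\E M=(I-S)^K$,
\[
\E\norm{M^\top w-w}^2\le2-2w^\top(I-S)^Kw\le2K\norm S=O(\kappa),
\]
which is (S2). By induction on the steps, $\norm a^2\le\sum_iz_i^2$. The matrix $M-I$ has rank at most $K$ and norm at most $2$. Except with negligible probability, the displacement is therefore at most $L\sqrt K+2(\sqrt K+L)\le\rho$, which is (S3).

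The number of pairs $(U,V)$ used is $J+KN=L^{O(1)}(n/\rho^2+\sqrt n)$. \qed

\subsection{Proof of Theorem~\ref{th:ub}}
Let $\tau$ range over the powers of two in $[\kappa\sqrt\eps,2\kappa R]$. Let $\lambda\in[-7,1]$ and $\hat t\in[0,2\sqrt L]$ range over the multiples of $1/L$. For each triple, draw a shifter by Lemma~\ref{lm:avg} or Lemma~\ref{lm:grad}, whichever has the smaller bound. If $n<\kappa^{-10}$, use Lemma~\ref{lm:avg}, whose cost is then $L^{O(1)}/p$. Next apply Lemmas~\ref{lm:init} and~\ref{lm:refine}.

Abandon a triple if it is about to make a non-local query, exceeds $L$ times its stated query bound, or fails to produce a ReLU with coefficient norm at most $RL$. Apply Lemma~\ref{lm:select} to the remaining outputs together with the zero function. The query bound holds by construction.

If $r^2\le\eps$, the zero function has error $O(\opt+\eps)$. If $\opt>\kappa^3\norm{h^*}_2^2$, it has error $O(\kappa^{-3}\opt)$. Otherwise some $\tau$ satisfies \eqref{eq:promise}. Since $\max\{t,0.79\}\le\mu\le L$, some $\lambda$ has $t-\lambda\mu\in[4,5]$. Some $\hat t$ meets the hypothesis of Lemma~\ref{lm:refine}. This triple yields error $O(\opt)+\eps$ with probability at least $0.96-o(1)$. Rescaling $\eps$ by a constant completes the proof. \qed

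\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:lb}

Taking $p_0$ small makes $t$ and $L$ as large as needed. The hypotheses of Theorem~\ref{th:lb} give $d\ge n\ge L^{12}$ and $q+1\le d/p\le e^L$.

\subsection{Proof of Lemma~\ref{lm:instance}}
(i) The variance of $\norm w^2$ is $2/d$, so $w\in\cW$ with probability $1-o(1)$. Fix such a $w$. By Fact~\ref{f:tail} and $t^2\le2L$, the bias $\Phi(t/\norm w)$ is $2p(1+o(1))$. The same fact gives $\norm{h_w}_2^2=\Omega(p/L)$, and $\Pr_x[w\cdot x>t-a]\le4pe^{2ta}$ for all $a\ge0$.

For each $x$, the noise $Y=\phi(x)+\zeta$ has law $N(0,2s^2)$, and $|y(x)-h_w(x)|\le|Y|\,\Ind\{w\cdot x>t-|Y|\}$. Therefore
\[
\E_\phi\err(h_w)\le2p\,\E\big[Y^2e^{2t|Y|}\big]=O(ps^2)=O(L^{-3})\norm{h_w}_2^2 .
\]
Markov's inequality proves (i).

(ii) For $w\in\cW$, Cauchy--Schwarz gives $(\E h_w)^2\le4p\norm{h_w}_2^2$. By the Hermite expansion, any $w,w'\in\cW$ at angle $\vartheta$ satisfy
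\[
\E[h_wh_{w'}]\le(4p+|\cos\vartheta|)\,\norm{h_w}_2\norm{h_{w'}}_2 .
\]
Say that $h$ \emph{fits} $w$ if $\norm{h-h_w}_2<\norm{h_w}_2/10$. If $h$ fits both $w$ and $w'$, the angle between $h_w$ and $h_{w'}$ is at most $2\arcsin(0.1)$. This forces $|\cos\vartheta|\ge0.9$. Let $v(h)=w'/\norm{w'}$ for the first $w'$ that $h$ fits in a fixed dense sequence in $\cW$, and let $v(h)=0$ if there is none. Fitting is an open condition, so this choice works. \qed

\subsection{Proof of Lemma~\ref{lm:slope}}
\paragraph{Extracting a Linear Kernel}
For odd $j$, put $e_j(\delta)=\exp(-j^2\norm\delta^2/(2L^2\rho^2))$ and $c_j=\frac4\pi(-1)^{(j-1)/2}/j$. Then $\sum_jc_j^2=2$, and $\sum_jc_j\cos(ju)$ is the Fourier series of $\mathrm{sign}(\cos u)$, with uniformly bounded partial sums. Hence
\[
\chi(\delta):=\sum_jc_je_j(\delta)=\E_{z\sim N(0,1)}\mathrm{sign}\cos\Big(\frac{z\norm\delta}{L\rho}\Big).
\]
For $\norm\delta\le\rho$ this gives $0\le1-\chi(\delta)\le2\Pr[|z|>\pi L/2]\le2e^{-L^2}$.

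The $j$-th exponential in $\cK(\delta,\delta')$ equals $e_j(\delta)e_j(\delta')\exp(j^2\delta\cdot\delta'/(L\rho)^2)$. Every term of its power series in $\delta\cdot\delta'$ is a positive semidefinite kernel. Keep only the linear term. For any points $\delta_i$ and reals $a_i$, Cauchy--Schwarz gives
\[
\sum_{i,i'}a_ia_{i'}\cK(\delta_i,\delta_{i'})
\ge2\beta\sum_j\Big\|\sum_ia_ie_j(\delta_i)\delta_i\Big\|^2
\ge\beta\Big\|\sum_ia_i\chi(\delta_i)\delta_i\Big\|^2 .
\]
So $\cK(\delta,\delta')-\beta\chi(\delta)\chi(\delta')\,\delta\cdot\delta'$ is positive semidefinite. We take it as the covariance of $\phi^\circ$.

Let $\cK'$ be the covariance of the ideal field. Within one ball, translation invariance of $\cK$ gives $|\cK-\cK'|\le4\beta\rho^2e^{-L^2}\le s^2e^{-L^2}$. This proves the variance bound. Points in different balls are at distance at least $\sqrt d/2$. For such points $\cK'=0$ and $\cK\le s^2e^{-n/(8L^2)}\le s^2e^{-L^2}$.

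\paragraph{Comparing the Transcripts}
Fix the learner's coins. The run is determined by the vector $Y\in\R^q$ of total noises at the query points, and the $i$-th query point depends only on $Y_1,\dots,Y_{i-1}$. By the chain rule, the density of $Y$ under the true field is the $N(0,\Sigma)$ density evaluated at $Y$. Here $\Sigma=\Sigma(Y)$ is $s^2I$ plus the matrix of $\cK$ on the query points. The same holds for the ideal field, with a matrix $\Sigma'(Y)$.

Put $\alpha=qe^{-L^2}$. Since $\Sigma\succeq s^2I$, we have $(1-\alpha)\Sigma\preceq\Sigma'\preceq(1+\alpha)\Sigma$. The log-likelihood ratio is therefore at most $q\alpha/2+\alpha Y^\top\Sigma^{-1}Y$. Under the true field, $Y^\top\Sigma^{-1}Y$ is the sum of the $q$ squared standardized innovations and has mean $q$. The Kullback--Leibler divergence is thus at most $2q^2e^{-L^2}=o(1)$. Pinsker's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{lm:measure}}
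Let $W=\sqrt d\,w$. Given the observations, $W$ has a Gaussian law $N(\hat W,S)$ with $0\preceq S\preceq I$. One measurement lowers the trace of $S$ by
\[
\frac{\norm{Sa}^2}{a^\top Sa+d\varsigma^2}\le\frac{a^\top Sa}{a^\top Sa+d\varsigma^2},
\]
where $0/0=0$. This is at most its cost, so at the end $\mathrm{tr}(I-S)\le B$. The Gaussian integral gives
\[
\E\big[e^{\norm W^2/4}\mid\text{observations}\big]\ge\det(I-S/2)^{-1/2}e^{\norm{\hat W}^2/4}\ge2^{d/2}e^{-B/2}e^{\norm{\hat W}^2/4},
\]
using $\det(2I-S)\le e^{\mathrm{tr}(I-S)}$. The left side has mean $2^{d/2}$. By Markov's inequality, $\norm{\hat W}^2\le2B+4\Lambda$ except with probability $e^{-\Lambda}$.

Given the observations, $(W-\hat W)\cdot v$ is a centered Gaussian of variance at most one. It exceeds $\sqrt{2\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. Adding the two bounds proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lm:few}}
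The pairs $(\xi_j,\phi_j^\circ)$ are i.i.d., so we may assign them to anchors at first touch. We give the $l$-th hot anchor the pair $(\xi_l,\phi_l^\circ)$, and serve the cold anchors from a separate independent sequence. Put $Z_l=w+\sqrt\beta\xi_l$ for $l\le k$. A query at the $l$-th hot anchor $x_j$ receives the answer
\begin{equation}\label{eq:answer}
\sigma\big(w\cdot x_j-t+Z_l\cdot\delta+\phi_l^\circ(\delta)+\zeta\big).
\end{equation}
For $\cT\subseteq[q]$, the \emph{$\cT$-run} is defined like the censored run, with one change. An anchor is treated as hot exactly when it is first touched at a time in $\cT$, whatever the value of $w\cdot x_j$. The censored run coincides with the $\cT$-run when $\cT$ is the set of times at which it touches new hot anchors.

Let $\bar w=\E[w\mid Z_1,\dots,Z_k]$. Then $w=\bar w+W/\sqrt{d+k/\beta}$, where $W\sim N(0,I)$ is independent of the $Z_l$. Also $\E\norm{\bar w}^2\le k/(\beta d)\le3L^6k/n$. Since $\bar w$ is independent of the pool, \eqref{eq:budget} gives
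\[
\E\max_j|\bar w\cdot x_j|\le\sqrt{6L^6k\log(2m)/n}=O(L^{-2}).
\]
So with probability $1-o(1)$, all $|\bar w\cdot x_j|$ are at most $1/L$.

We also have $(k+1)\log m\le d/L^3$. Apply Fact~\ref{f:conc}(i) with $\Lambda=2d/L^3$ and take a union bound. With probability $1-o(1)$, every matrix $A$ whose rows are $k+1$ distinct pool points satisfies $\norm A^2\le d(1+1/L)$. Fix a pool and vectors $Z_l$ with both properties. Fix also the processes $\phi^\circ_l$, the variables $\zeta$ and the learner's coins. Only $W$ remains random.

Consider a $\cT$-run with $|\cT|=k+1$. By \eqref{eq:answer}, it depends on $W$ only through the inner products with the anchors treated as hot. Apply Gram--Schmidt to these anchors in order. If there are fewer than $k+1$, extend the result by a fixed rule. We obtain orthonormal vectors $u_1,\dots,u_{k+1}$, where $u_l$ is determined by $W\cdot u_1,\dots,W\cdot u_{l-1}$. Hence the $W\cdot u_l$ are independent standard normals.

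Suppose that this run treats $k+1$ anchors as hot and all of them really are hot. Then each has $W\cdot x_j\ge\sqrt d\,(t-3/L)$. With $A$ the matrix of these anchors,
\[
\sum_l(W\cdot u_l)^2\ge\frac{\norm{AW}^2}{\norm A^2}\ge(k+1)\frac{(t-3/L)^2}{1+1/L}\ge(k+1)(t^2-3).
\]
By Facts~\ref{f:conc}(ii) and~\ref{f:tail}, this has probability at most $(e^2te^{-t^2/2})^{k+1}\le(C_1Lp)^{k+1}$ for an absolute constant $C_1$. Since $k+1>L^2pq$, a union bound over $\cT$ bounds the probability of aborting by
\[
\binom q{k+1}(C_1Lp)^{k+1}\le(eC_1/L)^{k+1}=o(1). \qquad\qed
\]

\subsection{Proof of Lemma~\ref{lm:blind}}
Fix the pool and a set $\cT$ with $|\cT|\le k$. By \eqref{eq:answer}, the $\cT$-run can be simulated from linear measurements of $w$ in two ways. Both measure $w\cdot x_j$ exactly at the anchors treated as hot, at total cost at most $k$.
\begin{enumerate}
\item[(1)] Measure every coordinate of $Z_1,\dots,Z_k$, and generate the $\phi_l^\circ$ and $\zeta$ internally. This costs at most $k/\beta\le3L^6k\rho^2$.
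\item[(2)] Generate the $\xi_l$ and $\phi_l^\circ$ internally, and measure $w\cdot\delta+\zeta$ at each query. This costs at most $q\rho^2/(ds^2)=L^4q/n$.
\end{enumerate}
By \eqref{eq:budget}, one of the simulations has total cost at most $B=4n/L^4$. Take $\Lambda=2(k+1)L\le n/L^4$, and apply Lemma~\ref{lm:measure} to $v(\hat h)$ and to $\delta/\rho$ for each displacement. Each of these vectors $v$ satisfies
\[
|w\cdot v|\le4\sqrt{5n/(L^4d)}\le1/(L\rho)
\]
except with probability $3e^{-\Lambda}$. There are at most $(q+1)^k$ sets $\cT$, and at most $q+1$ vectors for each. The total failure probability is at most $3e^{(k+1)L-\Lambda}=o(1)$. By Lemma~\ref{lm:few}, the censored run is one of these $\cT$-runs with probability $1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{th:lb}}
The bound on $q$ implies that $L^{12}q$ is at most one of
\[
d,\qquad\frac1p,\qquad\min\Big\{\frac n{p\log m},\frac n{p\rho^2}\Big\},\qquad\min\Big\{\frac n{p\log m},n^2\Big\}.
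\]

In the first case, use the clean labels $y=h_w$. Each answer is determined by one exact measurement. Lemma~\ref{lm:measure} with $B=q$ and $\Lambda=L$ gives $|w\cdot v(\hat h)|<1/2$ with probability $1-o(1)$.

In the other three cases \eqref{eq:budget} holds, with $k=0$ in the second case. Here we use the hard instance. The censored run never reads the fields of cold anchors, or the variables $\zeta$ of queries at cold anchors. Conditioned on $w$, the pool and that run, the total noise at each such query is a centered Gaussian of variance at most $3s^2$. So all these noises are at most $1/L$, except with probability $qe^{-L^2/6}=o(1)$.

Suppose that this event and the event of Lemma~\ref{lm:blind} both hold. At every query with a cold anchor, the argument of $\sigma$ under the ideal field is then at most
\[
(w\cdot x_j-t)+w\cdot\delta+\frac1L\le-\frac2L+\frac1L+\frac1L=0 .
\]
Every censored answer is therefore correct. By induction on the queries, the uncensored run under the ideal field equals the censored run, and so $|w\cdot v(\hat h)|\le1/L$. By Fact~\ref{f:conc}(ii), the pool points are pairwise at distance at least $\sqrt d$ with probability $1-o(1)$. Lemma~\ref{lm:slope} then shows that $|w\cdot v(\hat h)|<1/2$ with probability $1-o(1)$ under the true field as well.

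In all four cases, Lemma~\ref{lm:instance} implies that with probability $1-o(1)$ the instance has the required norm, bias and noise level, and $\norm{\hat h-h_w}_2\ge\norm{h_w}_2/10$. By averaging, there is a fixed instance with these properties on which the last inequality holds with probability at least $0.9$. \qed

\end{document}
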